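# A Bernstein–von Mises Theorem for Weibull Mixture Accelerated Failure Time Models with Bounded Follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

An accelerated failure time (AFT) model whose baseline is a Dirichlet process mixture of Weibull distributions is studied for right censored data. The model is assumed to be correctly specified, with bounded covariates and a regular, compactly supported prior. Posterior consistency is sharpened to nearly parametric rates for the regression and shape parameters under arbitrary independent censoring. The posterior of the regression parameter is then shown to be asymptotically normal under three further conditions: follow-up is bounded, the residual censoring distribution is Hölder continuous below its end point, and the true mixing distribution has infinite support. The limiting variance is the efficiency bound for a completely unspecified baseline. Under the same conditions the shape parameter does not contract at the root-$n$ rate. The main tool is a two-sided estimate of the prior mass of small balls, valid around every mixing distribution in the support of the prior.

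## 1. Introduction

In an AFT model the covariates change the time scale, so that regression coefficients can be read directly in terms of length of life. Ghosh and Ghosal (2006) modelled the baseline as a scale mixture of Weibull distributions and gave the mixing distribution a Dirichlet process prior. Their main theorem states that the posterior is consistent when the parameter space is compact. Their simulations suggest more, since credible intervals for the regression coefficients had nearly nominal coverage. Consistency does not explain this, and it gives no rate.

Ishwaran (1998) studied consistency for related finite mixtures without censoring. Wu and Ghosal (2008) obtained consistency in several semiparametric problems, including AFT regression. Bernstein–von Mises theorems are known for the Cox model (Kim, 2006; Castillo, 2012). For Dirichlet mixtures, Chae et al. (2019) treated regression with symmetric errors, and Franssen et al. (2024) treated exponential frailty and errors-in-variables models. In the first case the least favourable submodel leaves the mixing distribution fixed, and in the second it moves the atoms by an explicit map. We know of no corresponding theorem for the censored AFT model.

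Two difficulties arise in this model. First, the scores generated by the mixing distribution are analytic, while the least favourable direction depends on the censoring law and need not be differentiable. It can therefore only be approximated. Second, if the true mixing distribution is nearly finitely supported, the number of directions available for this approximation grows arbitrarily slowly with $n$. The usual posterior bounds lose powers of $\log n$, and are then too crude to control the bias.

We work with a correctly specified, compact model and a regular prior. The contributions are as follows.

(a) An efficient Bernstein–von Mises theorem for the regression parameter at every infinitely supported mixing distribution, under bounded follow-up and a Hölder condition on the censoring.

(b) Contraction rates for all three parameters under arbitrary independent censoring, with sharper adaptive rates under bounded follow-up.

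(c) Upper and lower bounds for the prior mass of small balls. With $k$ an effective number of components, they match up to a factor $k^{O(k)}$ that does not otherwise depend on the radius.

The closest result to (c) that we know is due to Ascolani (2026). For location mixtures with a finitely supported truth, he bounded the marginal likelihood from below by the same power of $n$ that (c) gives in that case. Our use of prior mass ratios comes from Ghosal et al. (2000), and the change of measure argument from Castillo (2012) and Castillo and Rousseau (2015).

Section 2 describes the model, Section 3 states the main results, and Section 4 gives examples and limitations. Proofs are in the Appendices.

## 2. The Weibull Mixture AFT Model

We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$, $\Delta=1\{T\le C\}$ and $Z\in\mathbb R^p$. The conditional survival function of $T$ is

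$$
S(t\mid z)=\int\exp\{-(t/(\mu e^{\beta^Tz}))^\alpha\}\,dH(\mu).\tag{1}
$$

A priori, $(\alpha,\beta)$ has density $\pi$ and, independently, $H\sim DP(M,H_b)$. Write $\Pi$ for the prior and $\Pi_n$ for the posterior. The data follow (1) with parameter $(\alpha_0,\beta_0,H_0)$. We always assume the following.

**(A1)** $Z$ is bounded and has a nonsingular covariance matrix. The censoring time $C\in(0,\infty]$ is noninformative and independent of $T$ given $Z$.

**(A2)** The density $\pi$ has compact support in $(0,\infty)\times\mathbb R^p$, and is continuous and positive at $(\alpha_0,\beta_0)$. The support of $H_b$ is a compact interval in $(0,\infty)$ containing the support of $H_0$. On this interval $H_b$ has a density bounded away from zero and infinity.

Some results need one or both of the next two conditions.

**(A3)** $C$ is bounded.

**(A4)** The distribution function of $Ce^{-\beta_0^TZ}$ is Hölder continuous, of some positive order, below the right end point of its support.

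Let $G$ be the law of $v=\mu^{-\alpha}$ under $H$. All these laws are carried by a fixed interval $[v_-,v_+]\subset(0,\infty)$. Put

$$
e_v(u)=e^{-vu},\qquad S_G=\int e_v\,dG(v),\qquad \lambda_G=-S_G'/S_G .
$$

Then (1) equals $S_G((te^{-\beta^Tz})^\alpha)$. The true values are denoted by $G_0,S_0,\lambda_0$. On the true residual scale define

$$
U=(Xe^{-\beta_0^TZ})^{\alpha_0},\qquad C^*=(Ce^{-\beta_0^TZ})^{\alpha_0},\qquad y(u)=\Pr(C^*\ge u).
$$

Let $\tau$ be the right end point of the support of $C^*$. Let $Q$ be the law of $(U,Z)$ restricted to $\{\Delta=1\}$, and let $\|\cdot\|_Q$ be the $L_2(Q)$ norm. The $u$-marginal of $Q$ has density $\lambda_0S_0y$. For $\varphi\in L_2(Q)$ put

$$
W_n(\varphi)=n^{-1/2}\sum_{i=1}^n\Big\{\Delta_i\varphi(U_i,Z_i)-\int_0^{U_i}\varphi(u,Z_i)\lambda_0(u)\,du\Big\}.
$$

This is a martingale integral with mean zero and variance $\|\varphi\|_Q^2$. Finally let

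$$
g(u)=1+\frac{u\lambda_0'(u)}{\lambda_0(u)},\qquad m(u)=E(Z\mid C^*\ge u),\qquad
\tilde s(u,z)=-\alpha_0g(u)\{z-m(u)\}.
$$

The matrix $\mathcal I=\int\tilde s\tilde s^TdQ$ is the efficient information for $\beta$ in censored linear regression with an unspecified error law (Ritov and Wellner, 1988). It is nonsingular, because $g(u)\to1$ and $\operatorname{Var}(Z\mid C^*\ge u)\to\operatorname{Var}Z$ as $u\to0$.

## 3. Limiting Behavior of Posterior Distribution

Our main result is the following.

**Theorem 1.** *Assume (A1)–(A4), and suppose that the support of $H_0$ is infinite. Then, in probability,*

$$
\sup_B\big|\Pi_n\{\sqrt n(\beta-\beta_0)\in B\}-N_p(\mathcal I^{-1}W_n(\tilde s),\mathcal I^{-1})(B)\big|\to0,\tag{2}
$$

*where the supremum is over Borel sets. Moreover, $\Pi_n\{\sqrt n|\alpha-\alpha_0|\le L\}\to0$ in probability for every fixed $L$.*

Thus equal-tail credible intervals for the coordinates of $\beta$ have asymptotically exact coverage, and the coordinatewise posterior median has the efficient influence function. The distribution $H_0$ may be continuous, singular, or discrete with weights that decrease arbitrarily fast. The statement on $\alpha$ agrees with the singular information found by Hahn (1994); see also Ishwaran (1996).

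To state the rates under (A3), write $\|F\|^2=\int_0^\tau F^2y\,du$. Taking minima over monic polynomials $P$ of degree $j$, define

$$
\sigma_j=\frac{\min\|P\|}{j!},\qquad \gamma_j(G)=\min\int P^2dG,\qquad d_j(G)=\sigma_{2j}\gamma_j(G).
$$

Put $d_j=d_j(G_0)$ and

$$
k(r)=\min\{k\ge2:d_j\le r\text{ for all }j\ge k\},\qquad k_n=k(n^{-1/2}).
$$

We think of $k_n$ as the number of components that the sample can resolve. It is bounded if $H_0$ has finite support, and tends to infinity otherwise. By (4) below it is always $O(\log n/\log\log n)$. Let $d_W$ denote the Wasserstein distance of order one.

**Theorem 2.** *Assume (A1) and (A2), and let $\omega_n\to\infty$.*

*(i) For some constant $K$, the posterior probability of*

$$
|\beta-\beta_0|\le\frac{\omega_n\log n}{\sqrt n},\qquad
|\alpha-\alpha_0|\le\frac{(\log n)^{7/2}}{\sqrt n},\qquad
d_W(H,H_0)\le\frac{K\log\log n}{\log n}
$$

*tends to one in probability.*

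*(ii) If (A3) also holds, the first two bounds may be replaced by $\omega_n(k_n\log k_n/n)^{1/2}$ and $\omega_nk_n^3(\log k_n/n)^{1/2}$. In particular, both parameters contract at the root-$n$ rate when $H_0$ has finite support.*

## 4. Examples and Limitations

If $C$ has a uniformly bounded conditional density given $Z$, then (A4) holds for any bounded covariates, including treatment indicators.

Suppose next that $C=\min(C',c_0)$, where $c_0$ is a fixed end of study and $C'$ is either infinite or has such a density. Then (A3) and (A4) hold whenever $Z$ has a bounded density. Indeed, if $\beta_0\ne0$ then $\beta_0^TZ$ has a bounded density, and if $\beta_0=0$ the only possible atom is at the end point.

Condition (A4) can fail when discrete covariates are combined with a common end of study. In that case, and also for unbounded follow-up or finitely supported $H_0$, we prove only the applicable parts of Theorem 2. Compared with Ghosh and Ghosal (2006), we add the regularity of $\pi$ and $H_b$ in (A2), we do not need $Z$ to have a density, and our limits hold in probability rather than almost surely.

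## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Borodin, A. (1999). Biorthogonal ensembles. *Nuclear Phys. B* **536**, 704–732.

Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152**, 53–99.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353–2383.

Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29**, 1465–1487.

Franssen, S., Nguyen, J. and van der Vaart, A. W. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

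Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Ghosh, S. K. and Ghosal, S. (2006). Semiparametric accelerated failure time models for censored data. In *Bayesian Statistics and Its Applications* (S. K. Upadhyay, U. Singh and D. K. Dey, eds.). Anamaya, New Delhi.

Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *Rev. Econom. Stud.* **61**, 607–629.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* **24**, 1572–1585.

Ishwaran, H. (1998). Exponential posterior consistency via generalized Pólya urn schemes in finite semiparametric mixtures. *Ann. Statist.* **26**, 2157–2178.

Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. *J. Math. Phys.* **21**, 411–421.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience, New York.

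Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Ann. Statist.* **34**, 1678–1700.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.* **80**, 191–219.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* **185**, 274–296.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, Y. and Ghosal, S. (2008). Posterior consistency for some semi-parametric problems. *Sankhyā Ser. A* **70**.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

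## Appendix A: A General Result on Prior Mass

We assume (A3), so that $\tau<\infty$. The letters $K$ and $c$ denote positive constants that may change from line to line, and $\kappa$ denotes a constant chosen sufficiently large. Put

$$
\Psi(r)=r^{M-1}\prod_{j\ge0}(1+d_j/r)^{-2}.
$$

**Theorem 3.** *Let $G_0$ be any probability measure on $[v_-,v_+]$. Let $h$ be a probability density on an interval $I\subset[v_-,v_+]$ with $c_1\le h\le1/c_1$, and let $G\sim DP(M,h)$. For $0<r\le r_0$ and $k=k(r)$,*

$$
k^{-Kk}\Psi(r)\le\Pr(\|S_G-S_0\|\le r)\le k^{Kk}\Psi(r),\tag{3}
$$

*where the lower bound requires $G_0(I)=1$. The constant $K$ depends only on $y,v_\pm,M,c_1,r_0$.*

Let $\mathcal P_N$ be the polynomials of degree less than $N$, and $\mathrm{pr}_N$ the orthogonal projection onto them in $L_2(y)$. Let $q_j$ be the orthonormal polynomials, with leading coefficients $1/(j!\sigma_j)$. Let $P_j$ be a monic minimizer in $\gamma_j(G_0)$ with its zeros in $[v_-,v_+]$.

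The weight $y$ is bounded below on $[0,\tau/2]$. Comparison with Legendre polynomials, and multiplication of a minimizer by a linear factor, give

$$
c^{j+1}\le j!\sigma_j\le K^{j+1},\quad
\sigma_{j+1}\le\frac{\tau\sigma_j}{j+1},\quad
\gamma_{j+1}\le K\gamma_j,\quad
d_{j+1}\le\frac{Kd_j}{(j+1)^2}.\tag{4}
$$

Hence $\sum_{j\ge l}d_j\le Kd_l$, and $d_{k+i}\le rk^{K-i}$ for $k=k(r)$. It follows that, for $t\ge1$,

$$
t^{-1}\le\Psi(tr)/\Psi(r)\le Kt^{M+2k},\qquad k(rk^{-\kappa})\le k+\kappa+K.\tag{5}
$$

So multiplying $r$ by a fixed power of $k$ does not alter the form of (3).

We need two lemmas on exponential sums. Write $V$ for the Vandermonde determinant.

**Lemma 1.** *Let $v_1,\dots,v_N\in[v_-,v_+]$, with repetitions allowed, and put $\Omega(v)=\prod_i(v-v_i)$. Let $\mathcal E$ be the span of the divided differences $\phi_j=[v_1,\dots,v_j]e_v$, $j\le N$.*

*(i) The determinant of $(\langle\phi_j,q_{i-1}\rangle)_{i,j\le N}$ is $(-1)^{N(N-1)/2}e^{O(N)}\prod_{j<N}\sigma_j$.*

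*(ii) There is a unique linear projection $\mathsf T$ onto $\mathcal E$ with $\mathrm{pr}_N\mathsf T=\mathrm{pr}_N$, and $\|\mathsf T\|\le KN$.*

*(iii) Put $\Lambda F=\langle F-\mathsf TF,q_N\rangle$. Then $(-1)^N\Lambda e_v$ has the sign of $\Omega(v)$. If $\Omega$ does not change sign on the support of a finite measure $G$, then*

$$
\|S_G-\mathsf TS_G\|\le K(N+1)|\Lambda S_G|,\qquad
\operatorname{dist}(S_G,\mathcal E)\asymp\sigma_N\int|\Omega|\,dG,
$$

*with constants independent of $N$ and of the nodes.*

*Proof.* The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that

$$
\det(\phi_j(u_i))=\frac{(-1)^{N(N-1)/2}V(\mathbf u)J_N(\mathbf u,\mathbf v)}{\prod_{j<N}j!},\qquad
J_N=E\,e^{-\operatorname{tr}(\operatorname{diag}(\mathbf u)Y)},\tag{6}
$$

where $Y$ is a unitarily invariant Hermitian matrix with eigenvalues $\mathbf v$. On our domain $e^{-N\tau v_+}\le J_N\le1$. The partial derivatives of $\log J_N$ are bounded by $v_+$ in each $u_i$ and by $\tau$ in each $v_j$. Andréief's identity, together with $\int V^2\prod_i y(u_i)\,d\mathbf u=N!\prod_{j<N}(j!\sigma_j)^2$, gives (i). Hence $\mathsf T$ exists.

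Expanding the inverse of the matrix in (i) by cofactors gives the usual kernel of a biorthogonal ensemble (Borodin, 1999). With respect to $y(u')du'$, the kernel of $\mathsf T$ is

$$
\mathsf T(u,u')=\text{const}\int_{[0,\tau]^{N-1}}V(u,\mathbf x)V(u',\mathbf x)J_N((u,\mathbf x),\mathbf v)\prod_iy(x_i)\,d\mathbf x .
$$

Changing $u$ to $u'$ changes $J_N$ by a bounded factor. The Cauchy–Schwarz inequality therefore gives $\mathsf T(u,u')^2\le K\mathsf T(u,u)\mathsf T(u',u')$. Since $\mathsf T$ has trace $N$, its Hilbert–Schmidt norm is at most $KN$. This proves (ii).

By Newton's interpolation formula and a Schur complement, $\Lambda e_v$ is $\Omega(v)$ times the ratio of the determinants in (i) for $(\mathbf v,v)$ and for $\mathbf v$. This gives its sign. The function $e_v-\mathsf Te_v$ lies in the space generated by $(\mathbf v,v)$, and its projection onto $\mathcal P_{N+1}$ is $(\Lambda e_v)q_N$. By (ii), its norm is at most $K(N+1)|\Lambda e_v|$. Integration against $G$ gives the first inequality of (iii).

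For the second, we claim that $J_{N+1}((\mathbf u,u),(\mathbf v,v))\asymp J_N(\mathbf u,\mathbf v)$. At the cost of a bounded factor take $u=0$. Then only the leading $N\times N$ block of $Y$ enters. This block is unitarily invariant, and its eigenvalues $\mathbf v'$ interlace $(\mathbf v,v)$. So does $\mathbf v$, and after ordering $\sum_i|v_i'-v_i|\le v_+$. The bound on the derivatives proves the claim.

By (6), the error in interpolating $e_v$ from $\mathcal E$ at distinct points $u_1,\dots,u_N$ is

$$
(-1)^N\frac{\prod_i(u-u_i)}{N!}\,\Omega(v)\,\frac{J_{N+1}}{J_N}.
$$

Integrate this against $G$. Choosing the zeros of $q_N$ as the $u_i$ gives the upper bound on the distance. For the lower bound, note that the residual of the best approximation is orthogonal to the Chebyshev space $\mathcal E$. It therefore has $N$ distinct zeros, and the best approximation is one of these interpolants. □

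Take as nodes the zeros, each counted twice, of a monic polynomial $P$ of degree $j$ whose zeros lie in $[v_-,v_+]$. Since distance to $\mathcal E$ is a Lipschitz function, (iii) gives

$$
\sigma_{2j}\int P^2dG\le K\Big(\sigma_{2j}\int P^2dG'+\|S_G-S_{G'}\|\Big).
$$

In particular,

$$
d_j(G)\le K\big(d_j(G')+\|S_G-S_{G'}\|\big).\tag{7}
$$

Fix any $\tau_*>\tau+1$, and let $|F|_*$ be the maximum of $|F|$ on the complex disc of radius $\tau_*$ about zero. The next proof compares high moments with low ones. For a finitely supported truth, comparisons of this kind are used by Zhang and Volgushev (2026).

**Lemma 2.** *There is an integer $\kappa$ such that, for every $k\ge2$ and every finite measure $G$ on $[v_-,v_+]$, the function $F=S_G-S_0$ can be written as $f+\rho$, with $f\in\mathcal P_{\kappa k}$ and $|\rho|_*\le e^{-k}(\|F\|+d_k)$. Moreover,*

$$
\begin{aligned}
|F|_*&\le K^k(\|F\|+d_k),\\
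\|F'\|+\max_{[0,\tau/2]}(|F|+|F'|+|F''|)&\le Kk^5(\|F\|+d_k).
\end{aligned}\tag{8}
$$

*Proof.* Let $\nu_l=\int v^ld(G-G_0)$, and put $\bar\nu=\max_{l<2k}|\nu_l|+\int P_k^2d(G+G_0)$. Divide $v^l$ by $P_k^2$. The quotient on $[v_-,v_+]$ and the coefficients of the remainder are bounded by $K^l$. Hence $|\nu_l|\le K^{l+1}\bar\nu$.

Let $f\in\mathcal P_N$, with $N=\kappa k$, be the Taylor polynomial of $F$ at zero. Then $|\rho|_*\le K^N\bar\nu/N!$. A Legendre expansion on $[0,\tau/2]$ shows that $|f|_*\le K^N\|f\|$. Cauchy's inequality, (4) and the display preceding (7) now give

$$
\bar\nu\le K^N(2k)!\,(\|F\|+d_k+|\rho|_*).
$$

For large $\kappa$ we have $K^N(2k)!/N!\le e^{-k}/2$ for all $k\ge2$, and the bound on $\rho$ follows.

For (8), apply the Markov and Nikolskii inequalities to $f$. The $L_2$ Markov inequality $\|f'\|\le KN^2\|f\|$ holds with the weight $y$, because $y$ is comparable to a mixture of indicators of intervals $[0,t]$ with $t\ge\tau/2$. □

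**Proof of Theorem 3.** It suffices to consider small $r$. Write $X\preceq Y$ for $X\le k^{Kk}Y$. Let $B(r)$ be the set of finite measures $G$ on $I$ with $\|S_G-S_0\|\le r$. Their total masses are bounded.

Let $\Gamma$ be the gamma process with shape measure $Mh$, so that $\Gamma=tG$ with $t$ a gamma variable independent of $G$. If $G\in B(r)$ and $|t-1|\le r$, then $\Gamma\in B(Kr)$. Conversely, if $\Gamma\in B(r)$, then (8) at $u=0$ gives $|t-1|\le k^Kr$, and so $G\in B(k^Kr)$. In view of (5), it is enough to prove (3) for $\Gamma$, with $r\Psi(r)$ in place of $\Psi(r)$.

*Step 1: a change of variables.* Let $\mathcal M_N=\{\mathrm{pr}_NS_G:G\text{ a finite measure on }I\}$. By Lemma 1(i), this is the moment cone of a Chebyshev system. We use two facts from Karlin and Studden (1966, Chapter II).

- A boundary point of $\mathcal M_N$ is represented by a measure with at most $N-1$ atoms, when interior atoms are counted twice.
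- The interior points $x$ of $\mathcal M_{2l}$ correspond one-to-one to the measures $A(x)=\sum_{i\le l}w_i\delta_{v_i}$ with $l$ interior atoms.

By Lemma 1(i) with doubled nodes, the Jacobian of $(\mathbf w,\mathbf v)\mapsto x$ has modulus $e^{O(l)}V(\mathbf v)^4\prod_iw_i\prod_{j<2l}\sigma_j$.

Define $\mathcal H(A)=V(\mathbf v)^2\prod_{i\le l}\sigma_{2i-2}w_i$. Write $A\subset G$ if $A$ consists of $l$ atoms of $G$ with their weights. Heine's formula for Hankel determinants, whose use for mixtures goes back to Lindsay (1989), gives

$$
\sum_{A\subset G}\mathcal H(A)=\prod_{j<l}d_j(G).\tag{9}
$$

The atoms of $\Gamma$ form a Poisson process with intensity $Mh(v)w^{-1}e^{-w}\,dv\,dw$. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the expected sum of $f(A,\Gamma-A)$ over $A\subset\Gamma$ is the integral of $Ef(A,\Gamma)$ against the product intensity on $v_1<\dots<v_l$. The weight $\mathcal H(A)^2\prod_iw_i^{-1}$ cancels the variable part of the Jacobian exactly. By (4), $\prod_{j<l}\sigma_{2j}/\sigma_{2j+1}=k^{O(k)}$ when $l\le Kk$. Hence, for $f\ge0$ vanishing unless $A(I)\le K$,

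$$
E\sum_{A\subset\Gamma}\mathcal H(A)^2f(A,\Gamma-A)=k^{O(k)}\int_{\mathcal M_{2l}}Ef(A(x),\Gamma)\,dx.\tag{10}
$$

We also use the quasi-invariance of $\Gamma$ (Tsilevich et al., 2001). If $\theta$ is bounded away from zero and infinity, the law of $\theta\Gamma$ has density

$$
\exp\Big\{-M\int h\log\theta-\int(1/\theta-1)\,d\Gamma\Big\}\tag{11}
$$

with respect to the law of $\Gamma$.

*Step 2: the upper bound.* Let $l$ be the first index with $d_l\le\kappa r$, so that $1\le l\le k$. Let $\mathsf n(G)$ be the least number of atoms of $G$ whose removal leaves mass at most $r$.

If $G\in B(r)$, these atoms form a measure $G'\in B(Kr)$. By (7), $d_j(G')\ge cd_j$ for $j<l$, provided $\kappa$ is large. Applying (9) to $G'$ and then the Cauchy–Schwarz inequality,

$$
c^l\prod_{j<l}d_j^2\le\mathsf n(G)^l\sum_{A\subset G}\mathcal H(A)^2
\le\sum_{A\subset G}\mathcal H(A)^2\{l+\mathsf n(G-A)\}^l .
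$$

Put $\phi=\sigma_{2l}P_l^2/r$. The display preceding (7) shows that $\int\phi\,d(G-A)\le K$. For fixed $G-A$, the condition $G\in B(r)$ confines $x$ to a ball of radius $r$. Thus (10) gives

$$
\Pr(\Gamma\in B(r))\preceq\prod_{j<l}(r/d_j)^2\;E\big[\{l+\mathsf n(\Gamma)\}^le^{-\int\phi\,d\Gamma}\big].
$$

By (11), the last expectation equals

$$
e^{-M\int h\log(1+\phi)}\,E\{l+\mathsf n(\Gamma/(1+\phi))\}^l .
$$

The first factor is $\preceq r^M$, by (4) and the integrability of $\log|v-v'|$.

For the second factor, write $\Gamma=\sum_iw_i\delta_{v_i}$ in stick-breaking order and put $\epsilon=1/(4l)$. Then $Ew_i^\epsilon\le Ke^{-ci/l}$. Hölder's inequality, applied to the $l$ linear factors of $P_l$, gives $E\{\sigma_{2l}P_l(v_i)^2\}^{-\epsilon}\le K\sqrt l$. Therefore

$$
\Pr\{\mathsf n(\Gamma/(1+\phi))>j\}
\le\sum_{i>j}E\Big\{\frac{w_i}{\sigma_{2l}P_l(v_i)^2}\Big\}^\epsilon\le Kl^2e^{-cj/l},
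$$

and the second factor is $\preceq1$. Since $\sum_{j\ge l}d_j\le Kr$, we obtain $\Pr(\Gamma\in B(r))\preceq r\Psi(r)$.

*Step 3: the lower bound.* Let $r_N$ be the distance from $\mathrm{pr}_NS_0$ to the boundary of $\mathcal M_N$. We first show that, for every $G$ on $I$,

$$
\|S_G-S_0\|\le KN^2\big(\|\mathrm{pr}_N(S_G-S_0)\|+r_N\big).\tag{12}
$$

Let $A$ represent a nearest boundary point. List its interior atoms twice and its end point atoms once, and add copies of an end point to obtain $N-1$ nodes. For these nodes $\Omega$ does not change sign on $I$, and $\Lambda S_A=0$. The functional $\Lambda$ depends only on $\mathrm{pr}_N$ and has norm at most $KN$. So $|\Lambda S_0|$ and $|\Lambda S_G|$ are at most $KN$ times the bracket in (12). Now apply Lemma 1 to the three terms of

$$
S_G-S_0=\mathsf T(S_G-S_0)+(S_G-\mathsf TS_G)-(S_0-\mathsf TS_0).
$$

Next take the doubled zeros of $P_j$ as nodes. Then $\Lambda\ge0$ on $\mathcal M_{2j+1}$ and $\Lambda q_{2j}=1$, so $r_{2j+1}\le\Lambda S_0\le Kjd_j$ for $j\ge1$. Let $N$ be the least integer with $r_{N+1}<r$. It follows that $1\le N\le2k+K$ and $r_N\ge r$. Choose $l$ with $2l\in\{N+1,N+2\}$.

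We claim that $\mathcal K=\mathrm{pr}_{2l}\{S_G:G\in B(k^Kr)\}$ has volume $\succeq r^{2l}$. This rests on two observations.

First, every point within $r_N$ of $\mathrm{pr}_NS_0$ is represented by a measure, and this measure lies in $B(KN^2r_N)$ by (12). Mixing it with $G_0$ in the proportion $r/r_N$ shows that the projection of $B(KN^2r)$ onto $\mathcal P_N$ contains a ball of radius $r$.

Second, take $2l$ equally spaced nodes in $I$. For $x\in\mathcal P_{2l}$ write $\mathsf Tx=\sum_ic_ie_{v_i}$. Each $|c_i|$ is at most $\|\mathsf Tx\|$ divided by the distance from $e_{v_i}$ to the span of the others. Lemma 1 gives $|c_i|\preceq\|x\|$. Perturbing the equal weights $r/(4l)$ then shows that $\mathrm{pr}_{2l}\{S_G:G(I)\le r\}$ contains a ball of radius $rk^{-Kk}$.

Add these two sets of measures. Since $2l-N\le2$, Fubini's theorem proves the claim.

By (12) with $N+1$ in place of $N$, we have $A(x)\in B(k^Kr)$ for interior points $x$ of $\mathcal K$. Also $\Pr(\Gamma(I)\le r)\ge cr^M$. Apply (10) with $f(A,R)=1\{A+R\in B(k^Kr)\}$, and bound its left side by (9) and (7). This gives

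$$
r^{2l+M}\preceq\Pr(\Gamma\in B(k^Kr))\prod_{j<l}(d_j+r)^2 .
$$

Hence $r\Psi(r)\preceq\Pr(\Gamma\in B(k^Kr))$. Replacing $r$ by $rk^{-\kappa}$ and using (5) finishes the proof. □

## Appendix B: Proofs of the Main Results

We assume (A3) until the proof of Theorem 2(i). Put $\zeta=\alpha/\alpha_0-1$, $b=\beta-\beta_0$ and $F=S_G-S_0$. Given $\alpha$, the prior of $G$ satisfies the conditions of Theorem 3, with constants that do not depend on $\alpha$. Define

$$
DF=-(F/S_0)'/\lambda_0,\qquad a(u)=1+g(u)\log u,\qquad\psi=\alpha_0gm .
$$

The linearized log hazard ratio is

$$
s=\zeta a-\alpha_0g\,b^Tz+DF=b^T\tilde s+(\zeta a-b^T\psi+DF).\tag{13}
$$

In $L_2(Q)$, $\tilde s$ is orthogonal to all functions of $u$. On such functions the norms $\|\cdot\|_Q$ and $\|\cdot\|$ are equivalent.

**Lemma 3.** *We have $|b|\le K\|s\|_Q$ and, for every $k\ge2$,*

$$
|\zeta|+\|F\|\le Kk^{5/2}(\|s\|_Q+d_k),\qquad
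\|s\|_Q\le Kk^5(|\zeta|+|b|+\|F\|+d_k).
$$

*Further, $\delta:=|\zeta|+|b|+|F|_*\le K\|s\|_Q^{9/10}$. If $\|s\|_Q\le n^{-4/9}$, then $d_W(G,G_0)$ and $d_W(H,H_0)$ are at most $K\log\log n/\log n$.*

*Proof.* Orthogonality in (13) bounds $|b|$, and hence $\|\zeta a+DF\|$, by $K\|s\|_Q$. Since $F=-S_0\int_0^u\lambda_0DF$ and $y$ is nonincreasing,

$$
\|F\|\le K\|DF\|\le K(\|s\|_Q+|\zeta|).
$$

Under the uniform law on $(0,\epsilon)$, the function $\log u$ has standard deviation one. Also $a=1+\log u+O(\sqrt u)$, and (8) bounds $(DF)'$ near zero. Therefore

$$
|\zeta|\le K\epsilon^{-1/2}\|s\|_Q+K\sqrt\epsilon\,|\zeta|+K\epsilon k^5(\|s\|_Q+|\zeta|+d_k).
$$

Taking $\epsilon=ck^{-5}$ gives the first displayed inequality. The second follows directly from (8).

By (4) and (8), $\delta\le K^k(\|s\|_Q+1/(2k)!)$ for every $k\ge2$. The least $k\ge2$ with $1/(2k)!\le\|s\|_Q$ gives the bound on $\delta$.

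By Jackson's theorem, a 1-Lipschitz function on $[v_-,v_+]$ is, up to a constant, within $K/N$ of a polynomial of degree $N$ whose coefficients are bounded by $K^N$. Hence $d_W(G,G_0)\le K/N+K^NN!\,|F|_*$. Take $N=\lfloor\log n/(4\log\log n)\rfloor$. The bound passes to $H$ because $v^{-1/\alpha}$ is Lipschitz in $(v,\alpha)$. □

Let $\ell$ and $\ell_n$ be the log likelihood ratios, relative to the truth, of one observation and of the sample. From now on $k=k_n$ and $r=n^{-1/2}$.

**Lemma 4.** *There is a sequence $\epsilon_n\to0$, with $\epsilon_n\ge n^{-1/4}$, such that with probability tending to one $\ell_n\le-\sqrt n$ on $\{\|s\|_Q>\epsilon_n\}$. Uniformly on $\{\|s\|_Q\le\epsilon_n\}$,*

$$
\ell_n=\sqrt nW_n(s)-\tfrac n2\|s\|_Q^2+O_P(1)\|s\|_Q^{7/10}(1+n\|s\|_Q^2),\tag{14}
$$

$$
\sqrt n|W_n(s)|\le O_P(\sqrt k)\,(1+\sqrt n\|s\|_Q).\tag{15}
$$

*Proof.* Put $x=\zeta\log u-\alpha b^Tz$. The exact log hazard ratio is

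$$
\eta(u,z)=\log(1+\zeta)+x+\log\lambda_G(ue^x)-\log\lambda_0(u).
$$

With $x$ evaluated at $(U,Z)$,

$$
\ell=\Delta\eta+\log S_G(Ue^x)-\log S_0(U),\qquad E\ell=-\int(e^\eta-1-\eta)\,dQ .
$$

If $E\ell=0$, then $\eta=0$ almost everywhere. Letting $u\to0$ shows that $\zeta=0$ and that $b^TZ$ is constant, so $b=0$. Then $\lambda_G=\lambda_0$ near zero, and $G=G_0$.

The parameter space is compact, $\ell$ and $\|s\|_Q$ are continuous on it, and $|\ell|\le K(1+\Delta|\log U|)$. The uniform law of large numbers gives the first assertion, for $\epsilon_n$ decreasing slowly enough.

On $\{\|s\|_Q\le\epsilon_n\}$ we eventually have $|\zeta|\le1/4$, by Lemma 3. Choose $\tau_*$ so large that $ue^x\le\tau_*-1$ there. Expand $\ell$ to second order along the segment from $(0,0,G_0)$ to $(\zeta,b,G)$. This gives

$$
\ell=\Delta s(U,Z)-\int_0^Us(u,Z)\lambda_0(u)\,du+\delta^2\{\Delta\varphi_1(\log U,Z)+\varphi_2(\log U,Z)\}.
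$$

By Cauchy's inequality the derivatives of $F$ are $O(\delta)$. Every factor $\log u$ in the remainder is multiplied by $ue^x=O(u^{3/4})$, and so is every term of $\varphi_2$. Hence the derivatives of orders $0,\dots,p+1$ are bounded by $K$ for $\varphi_1$, and by $K\sqrt u$ for $\varphi_2$.

A class of functions on $\mathbb R^{p+1}$ is Donsker if these derivatives are bounded by $M_j$ on the $j$th of a sequence of congruent cells, and $M_j^2$ times the probability of that cell decreases geometrically (van der Vaart, 1998, Example 19.9). This applies to both remainders, since $Q(\log u\le-j)\le Ke^{-j}$.

Further, $|\eta-s|\le K\delta^2$, $|\eta|\le K\delta(1+|\log u|)$ and $e^{|\eta|}\le Ku^{-1/4}$. So $E\ell=-\|s\|_Q^2/2+O(\delta^3)$. The total remainder in $\ell_n$ is therefore $O_P(\sqrt n\delta^2+n\delta^3)$, and Lemma 3 gives (14).

By Lemmas 2 and 3, $s=s_1+D\rho$, where $s_1$ lies in a nonrandom space of dimension $O(k)$ and $|\rho|_*\le K(\|s\|_Q+r)$. Expansion in an orthonormal basis gives $|W_n(s_1)|\le O_P(\sqrt k)\|s_1\|_Q$. Finally,

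$$
\sup_{|\rho|_*\le1}|W_n(D\rho)|\le\sum_j\tau_*^{-j}|W_n(Du^j)|=O_P(1).\tag{16}
$$

This proves (15). □

**Lemma 5.** *If $L_n^2/(k\log k)\to\infty$, then $\Pi_n(\sqrt n\|s\|_Q>L_n)\to0$ in probability.*

*Proof.* Lemma 3, Theorem 3 and (5) give, for $t\ge1$,

$$
\Pi\{\|s\|_Q\le\min(tr,\epsilon_n)\}\le(kt)^{Kk}r^{p+1}\Psi(r).
$$

For a lower bound put $r'=rk^{-\kappa}$, and let $G_{0,\alpha}$ be the law of $\mu^{-\alpha}$ under $H_0$. Require $|\zeta|\le r'$, $|b|\le r'$ and $\|S_G-S_{G_{0,\alpha}}\|\le r'$. Then $\|F\|\le Kr'$. Lemma 3, applied with $k(r')\le k+\kappa+K$, shows that $\|s\|_Q\le r$ if $\kappa$ is large.

By (7), $d_j(G_{0,\alpha})\le K(d_j+r')$. So, by (4), changing the centre from $G_0$ to $G_{0,\alpha}$ increases $k(r')$ by at most a constant, and decreases $\Psi(r')$ by at most a factor $K^k$. Theorem 3 and (5) yield

$$
\Pi(\|s\|_Q\le r)\ge k^{-Kk}r^{p+1}\Psi(r)\ge e^{-K\log^2n}.
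$$

By (14) and (15), $\ell_n\ge-O_P(k)$ on $\{\|s\|_Q\le r\}$, and

$$
\ell_n\le O_P(k)-n\|s\|_Q^2/4\quad\text{on }\{\|s\|_Q\le\epsilon_n\}.\tag{17}
$$

Summing over shells, the posterior probability in question is at most

$$
o_P(1)+e^{O_P(k)}\sum_{t\ge\lfloor L_n\rfloor}\{k(t+1)\}^{Kk}e^{-t^2/4},
$$

which tends to zero in probability. □

Call $\varphi$ *approximable* if $\operatorname{dist}(\varphi,\mathcal P_i)=O(i^{-1/2-2\epsilon})$ in $L_2(y)$ for some $\epsilon\in(0,1/4)$. Approximable functions form a vector space. This space is closed under multiplication by functions analytic near $[0,\tau]$, since these have exponentially accurate uniform polynomial approximations.

**Lemma 6.** *Under (A4), the function $a$ and the coordinates of $\psi$ are approximable.*

*Proof.* The normalized Legendre coefficients of $\log u$ on $[0,\tau]$ are $O(j^{-3/2})$, which settles $a$. It remains to treat $m$.

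Extend $m$ by $EZ$ to the left of zero. From $\tau$ onwards, extend it by $E(Z\mid C^*=\tau)$ if $\tau$ is an atom of $C^*$, and by zero otherwise. Let $\nu$ be the law of $C^*$ restricted to $[0,\tau)$. For $u<\tau$ and $x>0$,

$$
|m(u+x)-m(u)|\le K\nu[u,u+x)/y(u).
$$

By (A4), $\nu[u,u+x)\le Kx^\gamma$ for some $\gamma\in(0,1]$. Also $y(C^*)$ is stochastically at least as large as a uniform variable. Fubini's theorem therefore gives, for small $x$,

$$
\int_{-\infty}^\tau|m(u+x)-m(u)|^2y(u)\,du
\le Kx\int\min\{1,Kx^\gamma/y(t)\}\,\nu(dt)\le Kx^{1+\gamma/2}.
$$

Monotonicity of $y$ gives the same bound for backward shifts. Thus $\|m(\cdot+x)-m\|\le K|x|^{1/2+\gamma/4}$ for all real $x$.

Take a probability density with a finite first absolute moment and Fourier transform supported in $[-1,1]$. Convolve $m$ with this density at scale $1/\omega$. The error is $O(\omega^{-1/2-\gamma/4})$. By Bernstein's inequality, the convolution has $i$th derivative bounded by $K\omega^i$. For $\omega=i/(e^2\tau)$, its Taylor polynomial in $\mathcal P_i$ has error $O(e^{-i})$ on $[0,\tau]$. □

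**Lemma 7.** *Suppose that $H_0$ has infinite support and that $\varphi$ is approximable with exponent $\epsilon$. There are nonrandom polynomials $\chi=\chi_n$ and entire functions $\Phi=\Phi_n$ with*

$$
\|D\Phi-\varphi\|=O(k^{-1/2-2\epsilon}),\qquad\sup_{[v_-,v_+]}|\chi|\le\sqrt n\,e^{-k},
$$

*and with the following property for large $n$. For every probability measure $G$ on $[v_-,v_+]$ and $|t|\le k$, the probability measure $G^t\propto(1+t\chi/\sqrt n)G$ satisfies*

$$
|\sqrt n(S_{G^t}-S_G)-t\Phi|_*\le e^{-k}(1+\sqrt n\|S_G-S_0\|).\tag{18}
$$

*The same holds for vector $\varphi$ and $t$, with products read as inner products.*

*Proof.* Let $i=\lfloor k/2\rfloor$, $f=\mathrm{pr}_i(\lambda_0\varphi)$ and $\Phi=-S_0\int_0^uf$. Then $D\Phi=f/\lambda_0$, which gives the first bound. Also $\Phi(0)=0$ and $|\Phi|_*\le K^k$. Leibniz's rule gives $|\Phi^{(l)}(0)|\le K^{k+l}i!$.

Define $\chi\in\mathcal P_k$ by $\int(-v)^l\chi\,dG_0=\Phi^{(l)}(0)$ for $l<k$. With $\gamma_j=\gamma_j(G_0)$,

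$$
\chi=\sum_{j<k}c_jP_j/\gamma_j,\qquad c_j=(P_j(-\partial_u)\Phi)(0),\qquad|c_j|\le K^ki!.
$$

Since $k\to\infty$, the definition of $k$ gives $d_{k-1}>r$. By (4), $\gamma_j\ge rK^{-k}(2k)!$ for all $j<k$. The coefficients of $\chi$ are therefore at most $\sqrt nK^ki!/(2k)!$, which gives the second bound.

Dividing $v^l$ by $P_j$ and using orthogonality shows that $|\int v^lP_j\,dG_0|\le K^l\gamma_j$. Hence $|\int v^l\chi\,dG_0|\le K^{k+l}i!$ for all $l$. The Taylor coefficients of $\int e_v\chi\,dG_0$ and $\Phi$ agree below order $k$, so

$$
\Big|\int e_v\chi\,dG_0-\Phi\Big|_*\le K^ki!/k!.
$$

Next, $\int e_v\chi\,d(G-G_0)=\chi(-\partial_u)F$. Apply (8) on a disc of radius $\tau_*+1$, together with Cauchy's inequality. This bounds the $|\cdot|_*$ norm of $\chi(-\partial_u)F$ by $\sqrt nK^ki!\,k!\,(\|F\|+r)/(2k)!$. So $\Theta=\int e_v\chi\,dG$ satisfies

$$
|\Theta-\Phi|_*\le(K^ki!/k!)(1+\sqrt n\|F\|).
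$$

The factor $K^ki!/k!$ decreases faster than any exponential in $k$. Now (18) follows from $\Phi(0)=0$, the bound on $\chi$, and the identity

$$
\sqrt n(S_{G^t}-S_G)=\frac{t\{\Theta-\Theta(0)S_G\}}{1+t\Theta(0)/\sqrt n}.
$$

For vector $\varphi$, apply the construction to each coordinate. □

Integrating the total mass out of (11) shows that, when $G$ is a Dirichlet process, the law of $\theta G/\int\theta\,dG$ has density

$$
e^{-M\int h\log\theta}\Big(\int\theta^{-1}dG\Big)^{-M}
$$

with respect to the law of $G$. Hence the map $G\mapsto G^t$ and its inverse change the prior by a factor $1+o(1)$, uniformly in $G$, $\alpha$ and $|t|\le k$.

**Proof of Theorem 1.** Apply Lemma 7 to $\varphi=\psi$, and put $L_n=k^{1/2+\epsilon}$. By Lemma 5, the posterior concentrates on $\mathcal A=\{\sqrt n\|s\|_Q\le L_n\}$.

Let $t=\sqrt n\,b$, and define $\tilde G$ by $G=\tilde G^t$. Let $s_0$ be (13) evaluated at $(\zeta,0,\tilde G)$; it is a function of $u$ alone. For $|t|\le k$, (18) and Lemma 3 give

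$$
\sqrt n\,s=t^T\tilde s+\sqrt n\,s_0+t^T(D\Phi-\psi)+D\rho,\qquad
|\rho|_*\le e^{-k/2}(1+\sqrt n\|s_0\|_Q).\tag{19}
$$

By orthogonality, $\mathcal A$ is contained, for large $n$, in

$$
\mathcal B=\{|t|\le KL_n\}\times\{\sqrt n\|s_0\|_Q\le2L_n\}.
$$

This is a product set in the coordinates $t$ and $(\alpha,\tilde G)$. On $\mathcal B$ we have $\sqrt n\|s\|_Q\le KL_n$. Since $L_n=O(\log n)$, the remainder in (14) is $o_P(1)$ there.

Insert (19) into (14). The function $D\Phi-\psi$ is nonrandom and its norm tends to zero, so $W_n(D\Phi-\psi)=o_P(1)$. Also $W_n(D\rho)=o_P(1)$ by (16). The last two terms of (19) change the quadratic part by at most

$$
KL_n\big(|t|k^{-1/2-2\epsilon}+e^{-k/2}L_n\big)=o(1)(1+|t|).
$$

Consequently, uniformly on $\mathcal B$,

$$
\ell_n=t^TW_n(\tilde s)-\tfrac12t^T\mathcal It+\Big\{\sqrt nW_n(s_0)-\tfrac n2\|s_0\|_Q^2\Big\}+o_P(1)(1+|t|).
$$

By continuity of $\pi$ and the remark after Lemma 7, the prior on $\mathcal B$ is, up to a factor $1+o(1)$, the product of Lebesgue measure in $t$ and a measure in $(\alpha,\tilde G)$. The term in braces does not involve $t$. So the posterior density of $t$, given $\mathcal B$, is proportional to

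$$
\exp\{t^TW_n(\tilde s)-\tfrac12t^T\mathcal It+o_P(1)(1+|t|)\}\,1\{|t|\le KL_n\}.
$$

Since $W_n(\tilde s)=O_P(1)$, $L_n\to\infty$ and $\Pi_n(\mathcal B)\to1$ in probability, (2) follows.

For the statement on $\alpha$, put $\Phi_0(u)=-u\int v\log v\,e^{-uv}dG_0(v)$. Apply Lemma 7 to the approximable function $a+D\Phi_0$, and define $L_n$ and $\mathcal A$ with the corresponding $\epsilon$.

Fix a real $t$, and increase $\zeta$ by $t/\sqrt n$ while keeping $H$ fixed. On $\mathcal A$, this changes $\sqrt nS_G$ by

$$
-tu\int v\log v\,e^{-uv}dG(v)+O(|\zeta|+r)=t\Phi_0+O(1/k)
$$

in the norm $|\cdot|_*$. Here we used Lemma 3 and $k=O(\log n/\log\log n)$. Follow this change by the map $G\mapsto G^{-t}$.

The composite map is injective and changes the prior by a factor $1+o(1)$. It changes $\sqrt ns$ by $t(a+D\Phi_0-D\Phi)+D\rho$, where $|\rho|_*=O(1/k)$. By (14) and (16), it changes $\ell_n$ by $o_P(1)$ uniformly on $\mathcal A$. Therefore

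$$
\Pi_n(|\sqrt n\zeta|\le L)\le\Pi_n(|\sqrt n\zeta-t|\le L)+o_P(1).
$$

Average this over $t=3L,6L,\dots,3JL$. The events on the right are disjoint, so the left side is at most $1/J+o_P(1)$. As $J$ is arbitrary, the proof is complete. □

**Proof of Theorem 2.** Part (ii) follows from Lemmas 3 and 5.

For (i), we may assume that $\omega_n$ grows as slowly as we wish. Reduce the data by replacing $C$ with $\min(C,1)$, and let $s$, $Q$ and $\ell_n$ refer to the reduced data. Let $\ell^*$ and $\ell_n^*$ be the log likelihood ratios for the original data. Given the reduced data, $e^{\ell_n^*}$ has expectation at most $e^{\ell_n}$. Lemma 4, (17) and Markov's inequality therefore show that, with probability tending to one,

$$
\int_{\sqrt n\|s\|_Q>\omega_n\log n}e^{\ell_n^*}\,d\Pi\le\exp(-\omega_n^2\log^2n/5).\tag{20}
$$

It remains to bound the full integral from below. By Gauss quadrature, choose $H^*$ with at most $N=\lceil\kappa\log n\rceil$ atoms, in the support of $H_b$, that gives $\mu^{-\alpha_0}$ the same first $2N-1$ moments as $H_0$. Let

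$$
\mathcal N=\{|\zeta|\le n^{-\kappa},\ |b|\le n^{-\kappa},\ d_W(H,H^*)\le n^{-\kappa}\}.
$$

A Dirichlet vector of length $N+1$, with parameters between $\epsilon^K$ and $M$, falls within $\epsilon$ of a given point of the simplex with probability at least $e^{-KN\log(1/\epsilon)}$, provided $N\epsilon$ is small (Ghosal and van der Vaart, 2017, Lemma G.13). Apply this to cells of length about $n^{-\kappa-1}$ covering the atoms of $H^*$, together with their complement. This gives $\Pi(\mathcal N)\ge e^{-K\log^2n}$.

On $\{u\le3\log n/v_-\}$, both $S_0$ and $-S_0'$ are at least $cn^{-3v_+/v_-}$. For large $\kappa$ and parameters in $\mathcal N$, Taylor's formula and the matching of moments give $|\ell^*|\le n^{-2}(1+\Delta|\log U|)$ when $U$ is in this range. Outside it, $|\ell^*|\le KU^2$ and $\Pr(U>u)\le e^{-v_-u}$. Hence $E|\ell^*|\le Kn^{-2}$ uniformly on $\mathcal N$.

Jensen's and Markov's inequalities now give $\int e^{\ell_n^*}d\Pi\ge\Pi(\mathcal N)/e$ with probability tending to one. Together with (20), this shows that the posterior concentrates on $\{\sqrt n\|s\|_Q\le\omega_n\log n\}$. Lemma 3 gives the three rates in (i). □
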